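# BANDS OF MINIMAX ESTIMATORS OF A MULTIVARIATE NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

Efron and Morris proved that an invariant estimator of the mean of a $k\ge3$ dimensional normal distribution is minimax under quadratic loss if its shrinkage function lies between 0 and 2 and a certain transform of that function is nondecreasing. We show that monotonicity is needed only to within an explicit tolerance, inside which the amount of shrinkage may be chosen from the data in any manner. The variance may be known or estimated by an independent chi-square statistic. The new sufficient condition is strictly weaker than theirs and, for bounded shrinkage functions, than Kubokawa's integral inequality. It yields an explicit band around the James–Stein rule, all of whose members are minimax. The asymptotic width of this band far from the origin is the largest possible among bounded bands. For known variance and $k\ge5$, widening it by the factor $(k-2)/(k-4)$ makes its worst risk exceed $k$ at every parameter value.

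*Key words and phrases.* Minimax estimators, Stein's estimator, estimates of risk, data-dependent selection, Stein's method.

## 1. Introduction

Let $\mathbf X\sim N_k(\boldsymbol\theta,D\mathbf I)$, $k\ge3$, and let $\boldsymbol\theta$ be estimated with loss $L(\boldsymbol\theta,\hat{\boldsymbol\theta})=\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2/D$. An unknown $D$ is estimated by $\hat D\sim D\chi_n^2/(n+2)$, $n\ge1$, independent of $\mathbf X$. Known $D$ is indicated by $n=\infty$, $\hat D=D$. The risk of $\mathbf X$ is $k$, the minimax value. We consider the estimators

$$\hat{\boldsymbol\theta}_T=[1-(k-2)T/F]\mathbf X,\qquad F=S/\hat D,\qquad S=\|\mathbf X\|^2, \tag{1.1}$$

where $T$ is a real statistic. The rule of James and Stein [9] has $T=1$, and the invariant rules have $T=\tau(F)$.

Which of these estimators are minimax? Extending results of Baranchik [2] and Alam [1], Efron and Morris ([7], Theorem 3) showed that $T=\tau(F)$ is minimax if

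$$0\le\tau(F)\le2 \tag{1.2}$$

and, with $c_n=(k-2)/(n+2)$,

$$\psi_n(F)=F^{(k-2)/2}\tau(F)/[2-\tau(F)]^{1+2c_n}\quad\text{is nondecreasing}, \tag{1.3}$$

where $\psi_n=\infty$ when $\tau=2$. These conditions have been carried over to spherically symmetric distributions [11]. For known variance they are still used as a working description of the minimax class [8]. For $n<\infty$, Kubokawa [10] weakened them to an integral inequality, which in the present notation is

$$\tau(F)+\tfrac12c_n\tau^2(F)\le(1+c_n)\frac{n+2}{2}\int_0^1u^{n/2}\tau(F/u)\,du\qquad\text{for all }F>0. \tag{1.4}$$

Theorem 2 gives a sufficient condition that contains (1.2)–(1.3) and, for bounded $\tau$, (1.4). It admits invariant rules that satisfy neither. It also does not require $T$ to be a function of $F$. Its simplest consequence, for $D$ known, is that (1.1) is minimax for *every* statistic $T$ with

$$|T-1|\le\sqrt{1+x^2}-x,\qquad x=\frac{\sqrt{2(F+k-2)/\pi}+1}{k-2}. \tag{1.5}$$

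Theorem 3 gives the corresponding band for every $n$.

This freedom matters when a rule is picked after inspecting the data, as suggested in [7]. A choice between two minimax rules need not be minimax (Remark 5). Tibshirani and Rosset [15] and Bellec and Zhang [3] study the effect of choosing by smallest estimated risk. Here, as in the approach of Berk et al. [5] to confidence intervals, protection is obtained against all methods of choice at once.

Two converses are proved. Theorem 4 shows that the band around the James–Stein rule cannot be enlarged by more than a factor $1+O(1/k+1/n)$, for large $k$ and $n$. Theorem 5 and its corollary determine the largest asymptotic width of a bounded band for every $k$ and $n$. In particular, the half-width in (1.5) is asymptotic to $(k-2)\sqrt{\pi/(8F)}$, and this constant cannot be improved even if only invariant rules are admitted. The converses concern whole bands. We do not characterize all individual minimax rules.

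The proofs rest on upper and lower estimates of the largest risk in a band (Theorem 1). For a band of zero width, both reduce to the unbiased estimate of risk in [7].

## 2. Estimates of the largest risk in a band of estimators

Let $\tau$ and $\delta\ge0$ be bounded Borel functions on $(0,\infty)$. The *band* $\tau\pm\delta$ consists of all estimators (1.1) with $|T-\tau(F)|\le\delta(F)$. The statistic $T$ may depend on $\mathbf X$, on $\hat D$, and on any other observations. Since the loss is convex in $T$, no member has risk greater than

$$R^*(\lambda)=E\max_{T=\tau(F)\pm\delta(F)}L(\boldsymbol\theta,\hat{\boldsymbol\theta}_T),\qquad\lambda=\|\boldsymbol\theta\|^2/2D. \tag{2.1}$$

For each fixed $(\boldsymbol\theta,D)$ the maximizing $T$ is a statistic, so the bound is attained. Thus all members are minimax if and only if $R^*(\lambda)\le k$ for all $\lambda$. We then call the band minimax.

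Write $p=k-2$, $N=n+2$, $c=c_n=p/N$, and

$$K=p(1+2c),\qquad\kappa_n=E\sqrt{\chi_N^2/N},\qquad\gamma_n=\kappa_n\sqrt{2/\pi}. \tag{2.2}$$

For $n=\infty$ set $c=1/N=0$ and $\kappa_\infty=1$. Call a function $\varphi$ on $(0,\infty)$ *regular* if it is locally absolutely continuous and both $\varphi(F)$ and $F\varphi'(F)$ are bounded. For regular $\delta\ge0$ define

$$\begin{gathered}\omega=\delta\sqrt{F+K},\qquad\varepsilon=(1+c)\Big[2F|\delta'|+\frac{K\delta}{F+K}\Big],\\ \Lambda_\pm=\gamma_n\omega\pm\Big[\varepsilon+\frac{2F}{N}\max(\mp\omega',0)\Big].\end{gathered} \tag{2.3}$$

**THEOREM 1.** *Let $k\ge3$, $1\le n\le\infty$, and let $\tau$ and $\delta\ge0$ be regular. Put $\rho_\pm=|1-\tau|\pm\delta$ and*

$$\hat R_\pm(F)=k-\frac pF\Big[p(1-\rho_\pm^2)+2cF(\rho_\pm^2)'+4(1+c)F\tau'-2\Lambda_\pm\Big]. \tag{2.4}$$

*Then for every $\lambda$,*

$$E\hat R_-(F)\le R^*(\lambda)\le E\hat R_+(F). \tag{2.5}$$

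**REMARK 1.** If $\delta=0$, both estimates equal
$$k-p\,[\,p\tau(2-\tau)/F+4\tau'(1+c\tau)\,],$$
the unbiased estimate of [7], Theorem 1.

**REMARK 2.** Suppose $\delta$ is nonincreasing and $\omega$ is nondecreasing. Then $0\le-2F\delta'\le\delta F/(F+K)$ and $0\le2F\omega'\le\omega$. Hence $\varepsilon\le(1+c)\delta$, and

$$\Lambda_+\le\gamma_n\omega+(1+c)\delta,\qquad\Lambda_-\ge(\gamma_n-1/N)\omega-(1+c)\delta. \tag{2.6}$$

The proof uses the integration by parts formulas of [14] and [7]. The new term to be evaluated is an absolute moment. For this we use the differential equation from Stein's method of normal approximation [13] and its analogue for the gamma distribution (see [6]).

**PROOF OF THEOREM 1.** Take $D=1$ and write
$$Z=\mathbf X'(\mathbf X-\boldsymbol\theta),\qquad Y=Z-p\hat D,\qquad E_*\varphi=E(\varphi/F).$$
Expanding the square gives

$$L(\boldsymbol\theta,\hat{\boldsymbol\theta}_T)-L(\boldsymbol\theta,\mathbf X)=\frac pF\Big[p\hat D\{(T-1)^2-1\}-2TY\Big]. \tag{2.7}$$

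Maximizing over $T=\tau\pm\delta$, we obtain

$$R^*-k=pE_*\big[p\hat D(\tau^2+\delta^2)-2\tau Z+2\delta|Z-p\tau\hat D|\big]. \tag{2.8}$$

Now $|Z-p\tau\hat D|$ differs from $|Y|$ by at most $p|1-\tau|\hat D$. Therefore $R^*-k$ lies between the two numbers

$$pE_*\big[p\hat D(\rho_\pm^2-1)-2\tau Y+2\delta|Y|\big]. \tag{2.9}$$

For $\varphi=\varphi(\mathbf X,\hat D)$, integration by parts gives

$$E_*(Z-p)\varphi=E_*\mathbf X'\nabla\varphi,\qquad E_*(\hat D-1)\varphi=\frac2NE_*\hat D\frac{\partial\varphi}{\partial\hat D}. \tag{2.10}$$

The first identity holds because $\mathbf X/S$ has divergence $p/S$. The second is trivial for $n=\infty$. For $n<\infty$, the factor $\hat D$ in $1/F$ turns the density of $\hat D$ into a multiple of the density $r$ of $\chi_N^2/N$, and

$$(2/N)\,(ur(u))'=(1-u)r(u). \tag{2.11}$$

The functions $\varphi$ used below are locally Lipschitz for $\mathbf X\ne\mathbf 0$, $\hat D>0$, and are bounded by a multiple of $\sqrt{1+F}$. Since $k\ge3$ and $N\ge3$, the boundary terms vanish and the expectations that appear are finite.

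Combining the two identities gives

$$E_*Y\varphi=E_*\mathcal L\varphi,\qquad\mathcal L=\mathbf X'\nabla-2c\hat D\,\partial/\partial\hat D. \tag{2.12}$$

We have $\mathcal LF=2(1+c)F$. For a regular function $\varphi$ of $F$ alone it follows that

$$E_*Y\varphi=2(1+c)E_*F\varphi',\qquad pE_*(\hat D-1)\varphi=-2cE_*F\varphi'. \tag{2.13}$$

This accounts for the first two terms of (2.9). It remains to prove

$$E_*\Lambda_-\le E_*\,\delta|Y|\le E_*\Lambda_+. \tag{2.14}$$

Let $\sigma^2=S+K\hat D=\hat D(F+K)$ and $y=Y/\sigma$. Direct differentiation gives
$$\mathcal LY=Y+\sigma^2,\qquad\frac{\mathcal L\sigma}{\sigma}=\frac{F-cK}{F+K},\qquad\mathcal Ly=\sigma+\frac{(1+c)K}{F+K}\,y.$$
Let $h$ be the odd function given for $y\ge0$ by
$$h(y)=1-2e^{y^2/2}[1-\Phi(y)]=1-\sqrt{2/\pi}\int_0^\infty e^{-yv-v^2/2}\,dv,$$
where $\Phi$ is the standard normal distribution function. The first form shows that $h$ is continuously differentiable on the line and that
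$$yh(y)-h'(y)=|y|-\sqrt{2/\pi}.$$
The second shows that $|h|$, $|h'|$ and $|yh'(y)|$ are at most 1.

Apply (2.12) to $\varphi=\delta(F)h(y)$, and note that $\delta\sigma=\omega\hat D^{1/2}$. The result is

$$E_*\Big[\delta|Y|-\sqrt{2/\pi}\,\omega\hat D^{1/2}\Big]=(1+c)E_*\Big[2F\delta'h(y)+\frac{K\delta}{F+K}\,yh'(y)\Big]. \tag{2.15}$$

The right side is at most $E_*\varepsilon$ in absolute value. This proves (2.14) for $n=\infty$.

For $n<\infty$ define
$$g(u)=\int_u^\infty(\sqrt v-\kappa_n)r(v)\,dv\Big/\int_u^\infty(v-1)r(v)\,dv.$$
By (2.11) the denominator is $(2/N)ur(u)$, and
$$(u-1)g(u)-(2/N)ug'(u)=\sqrt u-\kappa_n.$$
Both $\sqrt v-\kappa_n$ and $(v-1)-(\sqrt v-\kappa_n)$ have mean zero under $r$. Because $0<\kappa_n<1$, each changes sign exactly once, from negative to positive. Their upper tail integrals are therefore nonnegative, so $0\le g\le1$.

The second identity in (2.10), with $\varphi=\omega(F)g(\hat D)$, now gives
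$$E_*\,\omega\hat D^{1/2}=\kappa_nE_*\omega-(2/N)E_*F\omega'g(\hat D).$$
Substitution in (2.15) proves (2.14) and the theorem. ∎

## 3. A weaker minimax condition and its sharpness

By Theorem 1, a band with $\hat R_+\le k$ is minimax. The next theorem is an integrated form of this statement in which only the tolerance $\delta$ need be regular. Let $q$ denote the density of $F$ at $\boldsymbol\theta=\mathbf 0$. If $n<\infty$, one may instead take $q(F)=F^{-N/2}$.

**THEOREM 2.** *Let $k\ge3$, $1\le n\le\infty$. Let $\tau$ and $\rho$ be bounded Borel functions, let $\delta\ge0$ be regular, and put*

$$\Psi(F)=(1+c)\tau(F)+\frac c2\rho^2(F)+\int_1^F\frac{p[1-\rho^2(u)]-2\Lambda_+(u)}{4u}\,du. \tag{3.1}$$

*Suppose that $\Psi$ is nondecreasing or, more generally, that*

$$J(F)\equiv\int_F^\infty[\Psi(u)-\Psi(F)]\,q'(u)\,du\le0\qquad\text{for all }F>0. \tag{3.2}$$

*Then $\hat{\boldsymbol\theta}_T$ is minimax for every statistic $T$ satisfying*

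$$|T-\tau(F)|\le\delta(F)\qquad\text{and}\qquad|T-1|\le\rho(F). \tag{3.3}$$

*In particular, if $\rho\ge|1-\tau|+\delta$, the band $\tau\pm\delta$ is minimax.*

**PROOF.** Take $D=1$ and let $f$ be the density of $F$. It is a Poisson mixture, over $j\ge0$, of densities proportional to $F^{j+p/2}(N+F)^{-j-(p+N)/2}$, or to $F^{j+p/2}e^{-F/2}$ if $n=\infty$. Hence $\ell=f/q$ is smooth and nondecreasing for either choice of $q$. Also $f$ and $Ff'$ are $O(F^{1/2})$ at zero and $O(F^{-3/2})$ at infinity.

The function $\Psi$ and its integral term are $O(|\log F|)$ at zero and $O(F^{1/2})$ at infinity. These bounds justify the integrations by parts below. In particular, if $\Psi$ is nondecreasing then $J(F)=-\int_F^\infty q\,d\Psi\le0$, so it suffices to assume (3.2).

For smooth $\varphi$ of compact support in $(0,\infty)$, (2.13) reads
$$E_*Y\varphi(F)=-2(1+c)\int\varphi f',\qquad pE_*(\hat D-1)\varphi(F)=2c\int\varphi f'.$$
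Each side is the integral of $\varphi$ against a finite signed measure. The identities therefore hold for all bounded Borel $\varphi$.

By (2.7), (3.3), (2.14) and $\int f'=0$, the risk $R$ of $\hat{\boldsymbol\theta}_T$ satisfies
$$\begin{aligned}R-k&\le pE_*\big[p\hat D(\rho^2-1)-2\tau Y+2\delta|Y|\big]\\&\le pE_*\big[p(\rho^2-1)+2\Lambda_+\big]+p\int\big[2c\rho^2+4(1+c)\tau\big]f'\\&=4p\int_0^\infty\Psi f'.\end{aligned}$$
The last step is an integration by parts in the first term.

Fix $a>0$ and write $f'=\ell'q+\ell q'$ and $\ell(u)=\ell(a)+\int_a^u\ell'$. Since $q'/q$ is bounded on $[a,\infty)$, Fubini's theorem applies and gives
$$\int_a^\infty\Psi f'=\int_a^\infty\ell'J+\ell(a)J(a)-\Psi(a)f(a)\le-\Psi(a)f(a).$$
The right side tends to zero as $a\to0$. Thus $R\le k$. ∎

**REMARK 3.** The earlier conditions are contained in the case of zero tolerance. With $\delta=0$ and $\rho=|1-\tau|$,

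$$\Psi(F)=\frac c2+\tau(F)+\frac c2\tau^2(F)+\frac p4\int_1^F\tau(2-\tau)\frac{du}u. \tag{3.4}$$

Assume (1.2) and (1.3), and let $F_1<F_2$. If $\tau(F_1)\le\tau(F_2)$, then clearly $\Psi(F_1)\le\Psi(F_2)$. Otherwise $0<\psi_n(F_1)\le\psi_n(F_2)<\infty$. On $[F_1,F_2]$ the function $\tau$ then stays in a compact subset of $(0,2)$, has bounded variation, and jumps only upward. The jumps of $\Psi$ are therefore upward too. For the continuous parts, the chain rule gives
$$d\Psi=\tfrac12\tau(2-\tau)\,d\log\psi_n\ge0.$$
So $\Psi$ is nondecreasing.

Next let $n<\infty$, $q=F^{-N/2}$, and $\bar\varphi(F)=(N/2)\int_0^1u^{n/2}\varphi(F/u)\,du$. Condition (3.2) becomes $\Psi\le\bar\Psi$. By Fubini's theorem this averaging adds $(c/2)\,\overline{\tau(2-\tau)}$ to the integral term of (3.4). Hence
$$\bar\Psi-\Psi=(1+c)\bar\tau-\tau-c\tau^2/2,$$
and (3.2) is exactly (1.4).

The passage from monotonicity to (3.2) is a familiar monotone likelihood ratio argument; compare [10] and [12]. What is new in Theorem 2 is the tolerance.

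Theorem 2 leads to bands in closed form. For $0\le\Delta\le1$, let $\delta_\Delta(F)$ be the nonnegative root $\delta$ of

$$1-(\Delta+\delta)^2=2x\delta,\qquad x=x(F)=\frac{\gamma_n\sqrt{F+K}+1+2c}{p}. \tag{3.5}$$

**THEOREM 3.** *Let $k\ge3$, $1\le n\le\infty$. If $\tau$ is nondecreasing and $|\tau-1|\le\Delta\le1$, then the band $\tau\pm\delta_\Delta$ is minimax.*

**PROOF.** Solving (3.5) gives

$$\delta=\delta_\Delta=\frac{1-\Delta^2}{x+\Delta+\sqrt{(x+\Delta)^2+1-\Delta^2}}. \tag{3.6}$$

This is nonincreasing in $F$. Since $(x+\Delta)/\sqrt{F+K}$ and $1/(F+K)$ decrease, $\omega$ is nondecreasing. Thus $\delta$ is regular and Remark 2 applies.

Take $\rho=\Delta+\delta$, which is at most 1 by (3.5). Then $4cF\rho\delta'\ge-2c\delta$, and by (2.6)
$$\begin{aligned}4F[\Psi-(1+c)\tau]'&=4cF\rho\delta'+p(1-\rho^2)-2\Lambda_+\\&\ge2\delta\big[-c+px-\gamma_n\sqrt{F+K}-1-c\big]=0.\end{aligned}$$
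Hence $\Psi$ is nondecreasing, and Theorem 2 applies. ∎

The case $\Delta=1$ is Baranchik's theorem. The case $\Delta=0$ is the band $1\pm\delta_0$, where $\delta_0=\sqrt{1+x^2}-x$. For $n=\infty$ this is (1.5).

**EXAMPLE 1.** Let $k=10$. At $F=0,10,100$ the half-width $\delta_0$ is approximately $.67,\ .59,\ .37$ if $D$ is known, and $.60,\ .54,\ .35$ if $n=30$. Any proposed value of $T$, whether it comes from an estimate of risk, cross-validation or personal judgment, gives a minimax estimator once it is truncated to $[1-\delta_0(F),\,1+\delta_0(F)]$.

**EXAMPLE 2.** Estimate $\boldsymbol\theta$ by $\mathbf 0$ if $F\le a$ and by the James–Stein rule if $F>a$, where $a>p$. The shrinkage function jumps downward at $a$, which (1.3) forbids.

This estimator is the positive part of the rule with $T=\max(1,F/p)$ for $F\le a$ and $T=1$ otherwise. That rule lies in $1\pm\delta_0$ if $a/p\le1+\delta_0(a)$. Taking the positive part of an invariant rule does not increase its risk ([7], Remark 6), so the estimator is then minimax. For $k=10$ one may take $a=12.5$ if $D$ is known, and $a=12$ if $n=30$.

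**EXAMPLE 3.** The bound (1.2) can also be exceeded. Let $k=10$, $n=\infty$, and $\delta=3/\sqrt{F+8}$. Then $\Lambda_+=3\sqrt{2/\pi}+\delta<3.5$ and $4F|\delta'|<1$.

Let $\rho=1.1$ on $[17,17.5]$ and $\rho=0$ elsewhere. Put $d(F)=\int_F^\infty2\rho^2(u)\,du/u$, so that $0\le d<.08$, and take $\tau=1+\delta-d$. Then
$$4F\Psi'=4F\delta'+8-2\Lambda_+>0.$$
We have $\rho+d\le1.18<2\delta$ for $F\le17.5$, and $\rho+d=0$ for $F>17.5$. Hence $T=1+\rho(F)$ satisfies (3.3). This minimax rule takes the value $2.1$ on an interval.

**REMARK 4.** Theorem 2 enlarges the earlier classes for every $k$ and $n$, even among invariant rules. Let $\tau=1+\delta_0$ for $F\le a$ and $\tau=1-\delta_0$ for $F>a$. This rule is minimax by Theorem 3, and its downward jump violates (1.3).

If $n<\infty$, it also violates (1.4) when $a$ is small. As $a\to0$, the left side of (1.4) minus the right, evaluated at $F=a$, tends to
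$$2(1+c)\delta_0(0)+\tfrac12c\,\delta_0^2(0)-\tfrac12c.$$
To see that this is positive, put $b=1/p+2/N$. Then $2x(0)\le2\sqrt b+2b\le1+3b$, and so
$$\delta_0(0)>\frac1{1+2x(0)}\ge\frac1{4+3/p}>\frac1{4+4N/p}=\frac c{4(1+c)}.$$

The last two theorems limit how far these bands can be widened.

**THEOREM 4.** *Let $k\ge3$, $1\le n\le\infty$, and suppose $\eta=2/(k-2)+4/(n+2)<1$. Then the band $1\pm\delta_0/(1-\eta)$ has $R^*(\lambda)>k$ for every $\lambda\ge0$.*

For $n=\infty$ the factor $1/(1-\eta)$ is $(k-2)/(k-4)$.

**PROOF.** Write $\delta=\delta_0$, $s=1/(1-\eta)$, and $H=\delta+x=\sqrt{1+x^2}$. For the band $1\pm s\delta$, the function $\rho_-^2=s^2\delta^2$ is nonincreasing. Using (2.4), (2.6), (3.5) and $s^2-1\ge2(s-1)=2s\eta$, we find
$$\begin{aligned}\frac Fp(\hat R_--k)&\ge p(s^2\delta^2-1)+2s\delta\big[(\gamma_n-1/N)\sqrt{F+K}-1-c\big]\\&=p(s^2-1)\delta^2+2(s-1)px\delta-2s\delta\big[2+3c+\sqrt{F+K}/N\big]\\&\ge2s\delta\big[(2+4c)H-2-3c-\sqrt{F+K}/N\big].\end{aligned}$$
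Hölder's inequality gives $\kappa_n^2\ge1/E(\chi_N^2/N)^2=1/(1+2/N)\ge3/5$. Thus $\gamma_n>1/2$, and $\sqrt{F+K}/N\le2cx$. Since $H>1$ and $3+2x\le\sqrt{13}\,H<4H$, the last bracket is positive. So $\hat R_->k$ everywhere, and Theorem 1 completes the proof. ∎

**THEOREM 5.** *Let $k\ge3$, $1\le n\le\infty$, and let $\tau$ and $\delta\ge0$ be bounded Borel functions. If the band $\tau\pm\delta$ is minimax, there is a finite $C$ such that*

$$\int_{F_1}^{F_2}\big[2\gamma_n\sqrt F\,\delta(F)-p\,\tau(F)(2-\tau(F))\big]\frac{dF}F\le C\qquad\text{whenever }1\le F_1<F_2. \tag{3.7}$$

*If $n=\infty$, the conclusion holds even if only the invariant members of the band are assumed to be minimax.*

**PROOF.** Take $D=1$. We first show that under either hypothesis

$$R^*(\lambda)-k\le2p(k-1)E_*\delta\qquad\text{for all }\lambda. \tag{3.8}$$

This is trivial if the band is minimax. Suppose instead that $n=\infty$ and that its invariant members are minimax.

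Write $Z=S-m+Q$, where $m=\|\boldsymbol\theta\|\|\mathbf X\|$ and $Q=m-\boldsymbol\theta'\mathbf X\ge0$. If $\boldsymbol\theta=\mathbf 0$ then $Q=0$. Otherwise the conditional density of $Q$ given $S$ is proportional to
$$v^{(k-3)/2}e^{-v}\,(2m-v)^{(k-3)/2},\qquad0<v<2m.$$
This is a gamma density of mean $(k-1)/2$ multiplied by a nonincreasing function. Hence $E(Q\mid S)\le(k-1)/2$, and
$$E\big(|Z-E(Z\mid S)|\ \big|\ S\big)\le k-1.$$

For fixed $\boldsymbol\theta$, choose $T=\tau\pm\delta$ to maximize the conditional expected loss given $S$. This defines an invariant rule. Its risk at $\boldsymbol\theta$ is given by (2.8) with $Z$ replaced by $E(Z\mid S)$, and so is at least $R^*-2p(k-1)E_*\delta$. This proves (3.8).

Now average (3.8) over the prior $\boldsymbol\theta\sim N_k(\mathbf 0,(e^s-1)\mathbf I)$, $s\ge0$. Marginally, $V=e^{-s}S$ is $\chi_k^2$ and independent of $\hat D$. Given $(\mathbf X,\hat D)$, the variable $Z$ is normal with mean $V$ and variance $(1-e^{-s})F\hat D$. Its mean absolute deviation about any point is therefore at least $\sqrt{2/\pi}\,(1-e^{-s})(F\hat D)^{1/2}$. Put $w(F)=\sqrt F\,\delta(F)$. Then (2.8), which requires no regularity, gives

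$$E\,\frac{\hat D}V\Big[p\hat D\tau^2-2V\tau+2\sqrt{2/\pi}\,(1-e^{-s})\hat D^{1/2}w-2(k-1)\delta\Big]\le0. \tag{3.9}$$

Here $\tau$, $w$ and $\delta$ are evaluated at $F=e^{s+\xi}$, where $\xi=\log(V/\hat D)$. The law of $(V,\hat D)$ does not depend on $s$.

Since $\tau$ and $\delta$ are bounded, (3.9) shows that $E\,\hat D^{3/2}V^{-1}w(e^{s+\xi})$ is bounded for $s\ge1$. Under the weight $\hat D^{3/2}/V$, the variable $\xi$ has a density bounded away from zero on $[0,1]$. Thus $\int_s^{s+1}w(e^u)\,du$ is bounded for $s\ge1$. It is also bounded for $s<1$, because $\delta$ is bounded.

It follows that for $\varphi=\tau$, $\tau^2$ or $w$, and all $s_1<s_2$,
$$\Big|\int_{s_1}^{s_2}\big[\varphi(e^{s+\xi})-\varphi(e^s)\big]ds\Big|\le C_1(1+|\xi|).$$
Since $\delta$ is bounded and $\delta(e^u)=e^{-u/2}w(e^u)$, it also follows that
$$\int_0^\infty\big[e^{-s}w(e^{s+\xi})+\delta(e^{s+\xi})\big]ds\le C_1(1+|\xi|).$$

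Each of the weights $\hat D^2/V$, $\hat D$, $\hat D^{3/2}/V$ and $\hat D/V$ remains integrable when multiplied by $1+|\xi|$. Moreover,
$$E(p\hat D^2/V)=E\hat D,\qquad E(\hat D^{3/2}/V)=\kappa_nE\hat D/p.$$
Integrating (3.9) from $s_1=\log F_1$ to $s_2=\log F_2$ therefore gives
$$E\hat D\int_{s_1}^{s_2}\big[\tau^2-2\tau+2\gamma_nw/p\big](e^s)\,ds\le C_2,$$
with $C_2$ independent of $s_1$ and $s_2$. This is (3.7). ∎

**COROLLARY.** *Let $k\ge3$, $1\le n\le\infty$, $t$ real and $A\ge0$. A minimax band $\tau\pm\delta$, with $\tau$ and $\delta$ bounded and with $\tau(F)\to t$ and $\sqrt F\,\delta(F)\to A$ as $F\to\infty$, exists if and only if*

$$2\gamma_nA\le(k-2)\,t(2-t). \tag{3.10}$$

*For $n=\infty$ the condition is the same when only the invariant members are required to be minimax.*

**PROOF.** If (3.10) fails, the integral in (3.7) is unbounded. If it holds, then $0\le t\le2$. Apply Theorem 3 with $\tau\equiv t$ and $\Delta=|1-t|$. By (3.6), $\sqrt F\,\delta_\Delta\to pt(2-t)/(2\gamma_n)$. Multiplying $\delta_\Delta$ by a suitable constant in $[0,1]$ gives the required band. ∎

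**REMARK 5.** By Theorem 5, no band of constant positive width is minimax. Thus for any two distinct constants in $[0,2]$, each of which gives a minimax rule, some data-dependent choice between them is not minimax.

**REMARK 6.** For tolerances of the kind in Remark 2, the monotonicity in Theorem 2 is necessary on $[1,\infty)$ up to an additive constant. Suppose the band is minimax and take $\rho=|1-\tau|+\delta$. Then
$$p(1-\rho^2)-2\Lambda_+=p\tau(2-\tau)-2\gamma_n\sqrt F\,\delta+O(\delta).$$
The proof of Theorem 5 shows that $\int_1^\infty\delta\,dF/F<\infty$. Hence (3.7) gives $\Psi(F_2)\ge\Psi(F_1)-C'$ for some $C'$ and all $1\le F_1<F_2$.

## 4. Bands for unknown $\boldsymbol\Sigma$ and for other targets

Let $\mathbf X\sim N_k(\boldsymbol\theta,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma$ positive definite, and let the loss be $(\hat{\boldsymbol\theta}-\boldsymbol\theta)'\boldsymbol\Sigma^{-1}(\hat{\boldsymbol\theta}-\boldsymbol\theta)$. The preceding results hold in the three situations of [7], Section 4.

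(i) If $\boldsymbol\Sigma$ is known, take $F=\mathbf X'\boldsymbol\Sigma^{-1}\mathbf X$ and $n=\infty$.

(ii) If $\boldsymbol\Sigma=D\mathbf G$, with $\mathbf G$ known and $\hat D$ as before, take $F=\mathbf X'\mathbf G^{-1}\mathbf X/\hat D$.

(iii) If $\boldsymbol\Sigma$ is unknown and $\mathbf W$ is an independent Wishart matrix with parameter $\boldsymbol\Sigma$ and $n^*\ge k$ degrees of freedom, take $n=n^*-k+1$ and $F=(n+2)\mathbf X'\mathbf W^{-1}\mathbf X$.

In each case put $\tilde{\mathbf X}=\boldsymbol\Sigma^{-1/2}\mathbf X$ and $\tilde D=\|\tilde{\mathbf X}\|^2/F$. The pair $(\tilde{\mathbf X},\tilde D)$ has the distribution of Section 1, with $D=1$ and mean $\boldsymbol\Sigma^{-1/2}\boldsymbol\theta$. In case (iii) this is the standard fact that $\mathbf X'\boldsymbol\Sigma^{-1}\mathbf X/\mathbf X'\mathbf W^{-1}\mathbf X$ is $\chi_n^2$ and independent of $\mathbf X$.

Identity (2.7) holds in the new variables, so $R^*$ is the same function of $\lambda=\boldsymbol\theta'\boldsymbol\Sigma^{-1}\boldsymbol\theta/2$. At each fixed parameter value it is again attained by a statistic. The sufficiency proofs use only pointwise bounds on $T$, so in case (iii) $T$ may depend on the whole of $\mathbf W$.

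**EXAMPLE 4.** Return to $\boldsymbol\Sigma=D\mathbf I$, and let $\mathbf P$ be the orthogonal projection on a fixed subspace of dimension $d\le k-3$. With $F=\|(\mathbf I-\mathbf P)\mathbf X\|^2/\hat D$, consider
$$\hat{\boldsymbol\theta}=\mathbf P\mathbf X+[1-(k-d-2)T/F](\mathbf I-\mathbf P)\mathbf X.$$
Its risk is $d$ plus the risk of a rule (1.1) in dimension $k-d$. It is therefore minimax under the conditions of Theorem 2 or Theorem 3, with $k-d$ in place of $k$ throughout. The choice of $T$ may be based on both the fitted vector $\mathbf P\mathbf X$ and the individual residuals.
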